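# Wavelet penalized likelihood in generalized partially linear models: a short proof of the rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\ell^1$ wavelet penalized likelihood estimator in a generalized partially linear model. The main theorem of Gannaz (2011) states that it estimates the functional part adaptively and the linear part at the rate $n^{-1/2}$. We derive both rates from one first-order inequality, using only union bounds and second moments. The theorem is false as printed, so we prove it in a corrected form and justify the corrections by counterexamples. In particular, for Bernoulli responses the error on the linear part can be of exact order $\sqrt{\log n/n}$. Changing one lemma gives the nonadaptive theorem as well.

## 1 Introduction

We observe independent responses $Y_1,\dots,Y_n$, with covariates $X_i\in\mathbb R^p$ and $t_i=i/n$. The density of $Y_i$ is
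$$\exp\Big(\frac{y\eta_{0,i}-b(\eta_{0,i})}{\phi}+c(y,\phi)\Big),\qquad \eta_{0,i}=X_i^T\beta_0+f_0(t_i).\tag{1}$$
The unknowns are the vector $\beta_0$ and the function $f_0$.

For Gaussian data, Rice (1986) showed that a penalty tuned for $f_0$ may bias the estimate of $\beta_0$. Mammen and van de Geer (1997) obtained optimal rates for both parts of a generalized model with a Sobolev penalty. With an $\ell^1$ wavelet penalty, Gannaz (2006) obtained the rate $\sqrt{\log n/n}$ for $\beta_0$ in the Gaussian model. Theorem 2 of Gannaz (2011), cited below as [G], treats model (1) and states the rate $n^{-1/2}$. Its argument combines the entropy of $\ell^1$ balls, chaining inequalities, uniform convergence of convex functions and two localizations. We know of no other proof.

We replace these tools by the optimality condition in $f$, written against an arbitrary test function. Testing against $f_0$ gives the rate of the functional part. Testing against two translates of $f_0$ bounds the bias of the linear part. Since we translate the true function rather than its estimate, neither the constraint on $f$ nor the nondifferentiability of the penalty causes difficulty.

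The printed statement of [G] cannot be proved, because it is false. We obtain each of its three conclusions after adding conditions, most of which its proof uses tacitly. We also find the sharp rate when the condition needed for $n^{-1/2}$ fails.

The ingredients are known. The treatment of the $\ell^1$ penalty is the usual lasso argument, as in Loubes and van de Geer (2002). Its first-order form and the curvature bound (9) are close to Huang and Zhang (2011), and the free test function is the "two point inequality" of van de Geer (2016). The direction of translation is the least favourable one of Severini and Wong (1992) and Mammen and van de Geer (1997). The cross term is bounded as in Zhang and Zhang (2014). The convex rescaling in the nonadaptive case follows an idea used by Müller and van de Geer (2013).

Section 2 states the results and Section 3 contains the counterexamples. The proofs are in the Appendix.

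## 2 Assumptions and estimation scheme

A function is identified with the vector of its values at the $t_i$, and $n=2^J$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. The letters $c,C$ denote positive nonrandom constants that do not depend on $n$ and may change from line to line.

### 2.1 Penalized maximum likelihood

Let $P=\lambda\,\mathrm{Pen}$ be a nonnegative convex penalty, and set
$$K(f,\beta)=\sum_{i=1}^n\big(Y_i\eta_i-b(\eta_i)\big)-P(f),\qquad \eta=X\beta+f.\tag{2}$$
Let $\tilde f_\beta$ maximize $K(\cdot,\beta)$ subject to $\|f\|_\infty\le C_\infty$. Let $\hat\beta$ maximize $K(\tilde f_\beta,\beta)$ over $\mathbb R^p$, and put $\hat f=\tilde f_{\hat\beta}$. The results hold for any choice of maximizers.

We take $C_\infty$ strictly above $\sup|f_0|$. This margin is used only for parts (c) and (d) below and for Proposition 1. At the corresponding step, [G, Appendix A] disregards the constraint.

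### 2.2 Discrete wavelet transform

Let $\psi_{jk}$ and $\varphi_{jk}$ be periodized, compactly supported wavelets and scaling functions. The discrete transform is an orthogonal matrix $\Psi$. Its rows are $n^{-1/2}\mathbf 1$ and the vectors
$$\Psi_{jk}(i)=\int\psi_{jk}\,\varphi_{Ji},\qquad 0\le j<J,\quad 0\le k<2^j.$$
For a fixed level $j_S$, let $W$ consist of the rows with $j\ge j_S$.

Each $\Psi_{jk}$ sums to zero and is supported on a cyclic interval $I_{jk}$ of $L_j\le Cn2^{-j}$ points. At a given level these intervals have bounded overlap. Put $\Delta_lv(i)=v(i+l)-v(i)$, with indices modulo $n$. If $\psi$ is $\alpha$-Hölder, the defining integral gives
$$\|\Psi_{jk}\|_\infty\le C2^{j/2}n^{-1/2},\qquad \|\Delta_l\Psi_{jk}\|_1\le C\sqrt n\,2^{-j/2}(2^jl/n)^\alpha.\tag{3}$$
Summing the first bound over the levels shows that $\|\Psi v\|_1\le C\|v\|_1$.

As in [G, Appendix B], membership of a Besov ball $\mathcal B^s_{\pi,r}$, $1\le\pi,r\le\infty$, is read on the empirical coefficients divided by $\sqrt n$. By Hölder's inequality it implies
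$$\sum_k|\langle\Psi_{jk},f_0\rangle|\le C\sqrt n\,2^{-j(s-1/2)},\tag{4}$$
which is all we use. Appendix D covers the reading on continuous coefficients when $s>1/\pi$.

### 2.3 Assumptions and asymptotic rates

Let $\varepsilon_i=Y_i-\dot b(\eta_{0,i})$, $w_i=\ddot b(\eta_{0,i})$, $B=\mathrm{diag}(w_i)$ and $h=\max_iX_i^T(X^TBX)^{-1}X_i$. The dimension $p$ may grow with $n$.

- **(A0)** $\min_iw_i\ge c$.
- **(A1)** $X^TBX/n$ is invertible and its eigenvalues are bounded above.
- **(A2)** $h^{1/2}p\to0$.
- **(A3)** $|\dddot b|\le C$ within distance $2C_\infty+1$ of every $\eta_{0,i}$.
- **(A4)** $\max_iK_0^2\big(\mathbb E\exp(\varepsilon_i^2/K_0^2)-1\big)\le\sigma_0^2$.

Condition (A0) is not listed in [G], but its proof treats $\min_iw_i$ as a positive constant. Conditions (A1)–(A3) follow from those of [G], where we read the bound on $\dddot b$ in absolute value. Condition (A4) is equivalent to the displayed (A4.1) of [G]. It is also the sub-Gaussian condition which [G] describes as (A4.2), although the square is missing from that display.

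By (A4), the $w_i$ are bounded above and each $\varepsilon_i$ is $\sigma$-sub-Gaussian, meaning $\mathbb Ee^{y\varepsilon_i}\le e^{\sigma^2y^2/2}$ for all $y$. The constant $\sigma$ depends only on $K_0$ and $\sigma_0$.

To estimate $\beta_0$, the covariates must be distinguishable from regular functions. We give one condition for fixed designs and one for random designs.

- **(A$_{id}$)** For each unit vector $\gamma\in\mathbb R^p$ there is $z\in\mathbb R^n$ such that $\|z\|_n\le1$, $\langle z,X\gamma\rangle\ge cn$ and $\max(\|z\|_\infty,\|\Psi z\|_\infty)\le n^{1/4}$.
- **(A$_{var}$)** $X_{im}=g_m(t_i)+\xi_{im}$, where the $g_m$ are uniformly bounded. The rows $\xi_i$ are i.i.d. and centred, with uniformly sub-Gaussian entries and covariance matrix at least $cI$.

Condition (A$_{var}$) is the condition (A$_{corr}$) of [G] with nondegenerate noise, except that the $g_m$ need not be polynomials. Under it, probabilities refer to $(X,Y)$. Conditions (A0), (A3) and (A4), the last conditionally on $X$, are then required almost surely, and (A1)–(A2) in probability. The least favourable directions are the columns $H_m$ of the deterministic matrix
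$$H_{im}=\frac{\mathbb E[w_iX_{im}]}{\mathbb Ew_i}=g_m(t_i)+\frac{\mathbb E[w_i\xi_{im}]}{\mathbb Ew_i}.\tag{5}$$

#### 2.3.1 Nonadaptive case

Let $\mathcal J\ge0$ be a functional and let $0<\nu<2$. Suppose that for each $M$ the class $\{f:\|f\|_\infty\le C_\infty,\ \mathcal J(f)\le M\}$ has $y$-entropy at most $C_My^{-\nu}$ for $\|\cdot\|_n$.

**Theorem 1.** *Let $v_n=n^{1/(2+\nu)}$. Assume (A0)–(A4), $P\ge nv_n^{-2}\mathcal J$ and $P(f_0)\le Cnv_n^{-2}$.*

*(a) If $\sqrt n\|\beta-\beta_0\|\le C$, then $v_n\|\tilde f_\beta-f_0\|_n$ and $\mathcal J(\tilde f_\beta)$ are $O_{\mathbb P}(1)$.*

*(b) Under (A$_{var}$), $\|\hat\beta-\beta_0\|+\|\hat f-f_0\|_n=O_{\mathbb P}(v_n^{-1}+\sqrt{p/n})$.*

*(c) If moreover $P(f)$ depends only on $Wf$, and $WH=0$, then $\|\hat\beta-\beta_0\|=O_{\mathbb P}(\sqrt{p/n})$.*

#### 2.3.2 Adaptive case

This is the main result.

**Theorem 2.** *Assume (A0)–(A4), and let $f_0$ lie in a ball of $\mathcal B^s_{\pi,r}$ with $s>1/2$. Take $P(f)=\lambda\|Wf\|_1$, where $\lambda=c_0\sqrt{\log n}$ and $c_0\ge4\sigma$. Let $v_n=(n/\log n)^{s/(1+2s)}$.*

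*(a) If $\sqrt n\|\beta-\beta_0\|\le C$, then $v_n\|\tilde f_\beta-f_0\|_n=O_{\mathbb P}(1)$.*

*(b) Under (A$_{id}$) or (A$_{var}$), $\|\hat\beta-\beta_0\|+\|\hat f-f_0\|_n=O_{\mathbb P}(v_n^{-1}+\sqrt{p/n})$.*

*(c) Under (A$_{var}$), if $WH=0$, then $\|\hat\beta-\beta_0\|=O_{\mathbb P}(\sqrt{p/n})$.*

*(d) Under (A$_{var}$), if $p$ is fixed, the $g_m$ are polynomials and the regularity of $\psi$ exceeds $s$, then $\|\hat\beta-\beta_0\|=O_{\mathbb P}(\sqrt{\log n/n})$.*

For fixed $p$, parts (a)–(c) give the three conclusions of [G, Theorem 2]. The factor $\lambda$ is counted once in the penalty, as in the Appendix of [G]. Of the three growth conditions on $p$ imposed there, only (A2) is needed.

The proof in [G] takes $Wg_m=0$ and treats the variables $w_i\xi_{im}$ as centred. By (5), these two properties imply $WH=0$. The second holds for Gaussian responses, and the first holds for constant $g_m$. Periodized wavelets do not annihilate other polynomials. However, (a)–(c) use only (4) and the orthogonality of $\Psi$, so they also apply to orthogonal transforms that do annihilate polynomials.

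Without $WH=0$, the logarithm in (d) cannot be removed.

**Proposition 1.** *In the setting of Theorem 2, assume (A$_{var}$), $p=1$ and $j_S=0$. Suppose that $\|Wf_0\|\ge c\sqrt n$ and that $H=\kappa f_0+\kappa'\mathbf 1$ for constants $\kappa\ne0$ and $\kappa'$. Then $|\hat\beta-\beta_0|\ge c\sqrt{\log n/n}$ with probability tending to one.*

## 3 Counterexamples

These examples show that (A0), the square in (A4), the identifiability conditions, the condition $WH=0$ and the factor $\sqrt p$ cannot be deleted from Theorem 2. We do not claim that our conditions are the weakest possible.

Throughout, $j_S=0$ and $\phi=1$. A function of bounded variation satisfies (4) with $s=1$, since $|\langle\Psi_{jk},f_0\rangle|$ is at most $\|\Psi_{jk}\|_1$ times its oscillation on $I_{jk}$. It therefore lies in $\mathcal B^s_{1,r}$ for $1/2<s<1$, a range allowed in [G]. All the examples also satisfy the condition $X^Tf_0/n\to0$ of [G].

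### 3.1 Example 1: Gaussian distribution

*Identifiability.* Let $q=\sqrt n\,\Psi_{00}$, which is bounded. Take $X=\mathbf 1+q$, $\beta_0=0$ and $f_0=a(q-\mathbf 1)$, with $a>0$ small. Conditions (A0)–(A4) hold.

In wavelet coordinates, all coefficients of $f$ other than the first two are optimal at zero once $\|\Psi\varepsilon\|_\infty\le\lambda$. The first two coordinates of $Y$ are fitted exactly, at no penalty, by a unique choice. It is $\hat\beta=\langle Y,q\rangle/n=a+o_{\mathbb P}(1)$, with $\hat f$ equal to the feasible constant $-2a+o_{\mathbb P}(1)$. So $\hat\beta$ is inconsistent.

Condition (A$_{corr}$) alone does not ensure identifiability either, since it permits $X=\mathbf 1$ and $\xi=0$.

*Polynomial trend.* Take $X_i=t_i+\xi_i$, where the $\xi_i$ are independent random signs, and $f_0(t)=t-2/3$. Then $H=f_0+\frac23\mathbf 1$, and Proposition 1 rules out the rate $n^{-1/2}$.

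*Growing dimension.* Let all entries of $X$ be independent random signs, with $f_0=0$, $s=2$ and $p=\lfloor n^{1/4}\rfloor$. Then $X^TX/n-I\to0$ in operator norm and $h\sim p/n$, so the three growth conditions of [G] hold. Here $H=0$, and (16) below gives $n\|\hat\beta-\beta_0\|^2/p\to1$ in probability. The error is of order $n^{-3/8}$, which exceeds both $n^{-1/2}$ and $v_n^{-1}$.

### 3.2 Example 2: Binomial distribution

Let the responses be Bernoulli, so that $b(\eta)=\log(1+e^\eta)$ and $\ddot b$ is even.

*Bias without any trend.* Let the $X_i$ be independent random signs and let $\beta_0=1$. Take $f_0=1$ on $(0,\frac12]$ and $f_0=-1$ on $(\frac12,1]$. All assumptions of [G, Theorem 2] hold, and so do (A0) and (A$_{var}$). By (5),
$$H=\frac{\ddot b(2)-\ddot b(0)}{\ddot b(2)+\ddot b(0)}\,f_0.$$
Proposition 1 and Theorem 2(d) show that $|\hat\beta-\beta_0|$ is of exact order $\sqrt{\log n/n}$.

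*Vanishing variances.* Let $\beta=\beta_0=1$, with $X_i=(-1)^i$ for $i\le n/2$ and $X_i=(-1)^in^{1/4}$ for $i>n/2$. Compare $f_0=0$ with $f_0=\mathbf 1_{(1/2,1]}$. Conditions (A1)–(A4) hold in both models. In both, with probability tending to one, $Y_i=\mathbf 1\{X_i>0\}$ for every $i>n/2$. The total variation distance between the models thus tends to zero, and no estimator of $f_0$ is consistent in both.

### 3.3 Example 3: Poisson distribution

Poisson responses satisfy the displayed (A4.2) of [G], but conclusion (a) fails for them. Take $X_i=(-1)^i$, $\beta=\beta_0=0$ and $f_0=0$. Let $E=\{i:Y_i\ge M\lambda\}$. Since $\lceil M\lambda\rceil!=n^{o(1)}$, we have $|E|=n^{1-o(1)}$ with probability tending to one.

The function $f=C_\infty\mathbf 1_E$ has $P(f)\le C\lambda|E|$. For a large constant $M$, it follows that
$$|E|\le K(f,0)-K(0,0)\le K(\tilde f_\beta,0)-K(0,0)\le\langle\varepsilon,\tilde f_\beta\rangle,$$
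where the last step uses $e^y-1\ge y$. Hence $\|\tilde f_\beta\|_n\ge|E|/(n\|\varepsilon\|_n)=n^{-o(1)}$.

## Conclusion

The rates for both parts of the model follow from the optimality condition in $f$ and the score equation in $\beta$. The bias of $\hat\beta$ is governed by the change in the penalty along the least favourable directions. The rate $n^{-1/2}$ holds when these directions are unpenalized. Otherwise the adaptive penalty may cost a factor $\sqrt{\log n}$.

# Appendix

Section A treats the two penalties. Sections B and C.1–C.3 then prove (a)–(c) of both theorems at once. The remaining sections contain the complements.

Put $R=\sqrt n/v_n$. In both theorems, $n^{c}\le R^2\le n^{1/2-c}$ for large $n$. Also $p=\sum_iw_iX_i^T(X^TBX)^{-1}X_i\le Cnh$, so (A2) gives $p^3=o(n)$. Therefore
$$(R^2+p)\log n=o(\sqrt n).\tag{6}$$

## A Study of the penalty

Call $f$ feasible if $\|f\|_\infty\le C_\infty$ and $P(f)<\infty$. Let $U=\{f-f_0:f\text{ feasible}\}$.

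**Lemma 1.** *For large $n$ there is a function $Q\ge0$ on $U$ such that*
$$P(f_0+u)-P(f_0)\ge Q(u)-C(R^2+R\|u\|).\tag{7}$$
*Moreover, any vector $\zeta$ with independent $\sigma$-sub-Gaussian coordinates satisfies, with probability at least $1-2/n$,*
$$|\langle\zeta,u\rangle|\le\tfrac12Q(u)\quad\text{for all }u\in U.\tag{8}$$

*Proof in the adaptive case.* Take $Q(u)=\lambda\|\Psi u\|_1$. The coordinates of $\Psi\zeta$ are $\sigma$-sub-Gaussian, so
$$\mathbb P(\|\Psi\zeta\|_\infty>\lambda/2)\le2ne^{-\lambda^2/(8\sigma^2)}\le2/n.$$
This proves (8).

Choose $j_1$ with $2^{j_1}\asymp(n/\lambda^2)^{1/(1+2s)}$, and let $S$ index the $2^{j_1}$ coarsest rows. For large $n$, all other rows are penalized. Write $\theta=\Psi f_0$ and $y=\Psi u$. The difference $|\theta_k+y_k|-|\theta_k|$ is at least $-|y_k|$ on $S$, and at least $|y_k|-2|\theta_k|$ elsewhere. Hence
$$P(f_0+u)-P(f_0)\ge Q(u)-2\lambda2^{j_1/2}\|u\|-2\lambda\sum_{k\notin S}|\theta_k|.$$
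Here $\lambda2^{j_1/2}\asymp R$. By (4), the last term is at most $C\lambda\sqrt n\,2^{-j_1(s-1/2)}\asymp R^2$. ∎

*Proof in the nonadaptive case.* Take $Q(u)=P(f_0+u)+L(R^2+R\|u\|)$ for a constant $L\ge1$. Then (7) follows from $P(f_0)\le CR^2$. Let
$$T=\{u\in U:\ \|u\|\le R,\ P(f_0+u)\le P(f_0)+LR^2\}.$$
For $u\in T$, convexity gives $P(f_0+u/L)\le P(f_0)+R^2$, and so $\mathcal J(f_0+u/L)\le C$. The Euclidean $y$-entropy $\mathcal H(y)$ of $T$ is therefore at most $C(L\sqrt n/y)^\nu$, with $C$ independent of $L$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) applies to any set $T$ that contains $0$ and lies in the ball of radius $R$. It states that, with probability at least $1-2/n$,
$$\sup_{u\in T}|\langle\zeta,u\rangle|\le C\sigma\Big(\int_0^R\sqrt{\mathcal H(y)}\,dy+R\sqrt{\log n}\Big).$$
Since $n^{\nu/4}=R^{1+\nu/2}$, the right side is at most $CL^{\nu/2}R^2$. Fix $L$ so that this is at most $LR^2/2$. For any $u\in U$, the number $\tau=Q(u)/(LR^2)$ is at least $1$, and $u/\tau\in T$ by convexity. This gives (8). ∎

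From now on we work on the event where (8) holds for $\zeta=\varepsilon$.

## B Estimation of the nonparametric part

For any $\beta$, put
$$\delta=\beta-\beta_0,\quad x=X\delta,\quad u=\tilde f_\beta-f_0,\quad d=x+u,\quad D=\dot b(\eta_0+d)-\dot b(\eta_0).$$
The vector of residuals is $e=\varepsilon-D$. By (A0) and (A1), $\|x\|\le C\sqrt n\|\delta\|$.

By (A0) and (A3), $\ddot b\ge c$ on an interval of fixed radius around each $\eta_{0,i}$, and $\ddot b\ge0$ everywhere. Together with Taylor's formula, this gives
$$D_id_i\ge c\min(d_i^2,|d_i|),\qquad\text{and}\qquad|D_i-w_id_i|\le Cd_i^2\ \text{ if }|d_i|\le2C_\infty+1.\tag{9}$$

Let $f$ be feasible. Moving from $\tilde f_\beta$ to $\tilde f_\beta+t(f-\tilde f_\beta)$ cannot increase $K$. Use the convexity of $P$, divide by $t$ and let $t\downarrow0$. We get
$$\langle e,f-\tilde f_\beta\rangle\le P(f)-P(\tilde f_\beta).$$
The left side equals $\langle e,f-f_0\rangle+\langle D,u\rangle-\langle\varepsilon,u\rangle$. Lemma 1 now gives the main inequality:
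$$\boxed{\ \langle D,u\rangle+\tfrac12Q(u)+\langle e,f-f_0\rangle\le P(f)-P(f_0)+C(R^2+R\|u\|).\ }\tag{10}$$

Suppose that $\|x\|_\infty\le1$. By (9), $D_i=\bar w_id_i$ with $c\le\bar w_i\le C$. Thus $\langle D,u\rangle\ge c\|u\|^2-C\|x\|\|u\|$. Absorbing the terms linear in $\|u\|$, we obtain
$$c\|u\|^2+\tfrac12Q(u)+\langle e,f-f_0\rangle\le P(f)-P(f_0)+C(R^2+\|x\|^2).\tag{11}$$

*Proof of (a).* If $\sqrt n\|\delta\|\le C$, then $\|x\|\le C$ and $\|x\|_\infty^2\le h\,\delta^TX^TBX\delta\to0$. Taking $f=f_0$ in (11) gives $\|u\|^2+Q(u)\le CR^2$, so $v_n\|u\|_n\le C$. In the nonadaptive case we also get $\mathcal J(\tilde f_\beta)\le Q(u)/R^2\le C$. ∎

## C Estimation of the linear part

Now take $\beta=\hat\beta$. The pair $(\hat f,\hat\beta)$ maximizes $K$ jointly, so $X^Te=0$.

### C.1 Control of the design

Assume (A$_{var}$) and let $Z=X-H$. The entries of $H$ are bounded. By (5), each column of $BZ$ has independent, centred, uniformly sub-Gaussian coordinates.

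The matrices $Z^TBX/n$ and $Z^TBZ/n$ have the same mean, which is at least $c\,\mathrm{Var}(\xi_1)$. Their entries have variance $O(1/n)$. Both are therefore within $O_{\mathbb P}(p/\sqrt n)=o_{\mathbb P}(1)$ of that mean in operator norm.

Apply (8) to the $p$ rescaled columns of $BZ$, and a union bound to the entries of $X$. With probability tending to one, for all $u\in U$ and all unit vectors $\gamma$,
$$\begin{gathered}\|Z^TBu\|_\infty\le CQ(u),\qquad\max_{i,m}(|X_{im}|+|Z_{im}|)\le C\sqrt{\log n},\\ \gamma^TZ^TBX\gamma\ge\tfrac12\gamma^TZ^TBZ\gamma\ge cn.\end{gathered}\tag{12}$$
Recall that $\|\gamma\|_1\le\sqrt p$ and that $\sqrt{p\log n}=o(n^{1/4})$. The vector $z=BZ\gamma/\|BZ\gamma\|_n$ therefore satisfies
$$\|z\|_n\le1,\quad\langle z,X\gamma\rangle\ge c_1n,\quad\|z\|_\infty\le n^{1/4},\quad|\langle z,u\rangle|\le n^{1/4}Q(u),\tag{13}$$
for a constant $c_1>0$. In the adaptive case, (A$_{id}$) provides such a vector directly.

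### C.2 Proof of (b)

Let $\Pi$ be the orthogonal projection on the column space of $X$, and let $\rho=R+\|\Pi\varepsilon\|$. Since $\mathbb E\|\Pi\varepsilon\|^2\le\sigma^2p$, we have $\rho^2=O_{\mathbb P}(R^2+p)$.

Put $\Phi=\sum_i\min(d_i^2,|d_i|)$. If $|d_i|\le1$ then $u_i^2\le2d_i^2+2x_i^2$, and otherwise $u_i^2\le4C_\infty^2|d_i|$. Thus $\|u\|\le C(\sqrt\Phi+\|x\|)$.

The equation $X^Te=0$ gives $\langle D,x\rangle=\langle\varepsilon,x\rangle\le\rho\|x\|$. Add this to (10) with $f=f_0$, and use $\langle D,d\rangle\ge c\Phi$. After absorbing the term $R\sqrt\Phi$,
$$\Phi+Q(u)\le C_1\rho\,(\rho+\sqrt n\|\delta\|).\tag{14}$$

If $\delta\ne0$, take $z$ as in (13) with $\gamma=\delta/\|\delta\|$. For $|y|\le1$ we have $yd_i\le y^2+\min(d_i^2,|d_i|)$. So, for $0<t\le n^{-1/4}$,
$$c_1tn\|\delta\|\le\langle tz,d\rangle-\langle tz,u\rangle\le t^2n+\Phi+Q(u).$$
By (6), the choice $t=2C_1\rho/(c_1\sqrt n)$ is allowed with probability tending to one. With (14), it gives $\sqrt n\|\delta\|\le C\rho$. Then $\Phi\le C\rho^2$ and $\|x\|+\|u\|\le C\rho$. ∎

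### C.3 Proof of (c)

By (6), (12) and part (b), $\|x\|_\infty\le C\sqrt{p\log n}\,\|\delta\|=o_{\mathbb P}(1)$. So (11) applies. It gives $Q(u)\le C\rho^2$ and
$$\langle e,f-f_0\rangle\le P(f)-P(f_0)+C\rho^2\quad\text{for every feasible }f.\tag{15}$$

Substituting $X=Z+H$ in $X^Te=0$ gives
$$Z^TBX\delta=Z^T\varepsilon+H^Te-Z^TBu-Z^T(D-Bd).$$
By (9) and (12), the last two terms have supremum norm at most
$$CQ(u)+C\sqrt{\log n}\,\|d\|^2\le C\rho^2\sqrt{\log n}.$$
By (6), we conclude that, uniformly in the coordinates,
$$Z^TBX\delta=Z^T\varepsilon+H^Te+o_{\mathbb P}(\sqrt n).\tag{16}$$

For a small constant $a>0$, all the vectors $f_0\pm aH_m$ satisfy the constraint. If $WH=0$, they have the same penalty as $f_0$. Using them in (15) gives $\|H^Te\|_\infty\le C\rho^2=o_{\mathbb P}(\sqrt n)$.

Finally, $\mathbb E\|Z^T\varepsilon\|^2\le Cnp$, and $\|Z^TBX\delta\|\ge cn\|\delta\|$ by (12). Hence $\|\delta\|=O_{\mathbb P}(\sqrt{p/n})$. ∎

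### C.4 Size of the bias

Relations (15) and (16) did not use $WH=0$.

*Proof of Proposition 1.* Taking $f=f_0\pm a\mathbf 1$ in (15) gives $|\langle e,\mathbf 1\rangle|\le C\rho^2$. Taking $f=0$ gives
$$\langle e,f_0\rangle\ge\lambda\|Wf_0\|_1-C\rho^2\ge c\lambda\sqrt n-C\rho^2.$$
So $|H^Te|\ge c\sqrt{n\log n}$ with probability tending to one. In (16) we have $Z^T\varepsilon=O_{\mathbb P}(\sqrt n)$, and $|Z^TBX|\le Cn$ with probability tending to one. The claim follows. ∎

*Proof of (d).* The test functions $f_0\pm aH_m$ now give $|\langle e,H_m\rangle|\le\lambda\|WH_m\|_1+C\rho^2$. By (16), it suffices to show that $\|WH_m\|_1\le C\sqrt n$.

Fix $\alpha$ with $2s/(1+2s)<\alpha<\min(s,1)$. Then $\alpha>1/2$ and $\psi$ is $\alpha$-Hölder. Expanding $f_0$ in the rows of $\Psi$ and using (3) and (4), we get for $1\le l\le n$
$$\|\Delta_lf_0\|_1\le Cn(l/n)^\alpha\sum_j2^{-j(s-\alpha)}\le Cn(l/n)^\alpha.\tag{17}$$
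Polynomials satisfy the same bound, since $\|\Delta_lg_m\|_1\le Cl$. So does $\bar\eta=f_0+\sum_m\beta_{0,m}g_m$.

Almost surely,
$$|\ddot b(\bar\eta_i+\xi_1^T\beta_0)-\ddot b(\bar\eta_{i'}+\xi_1^T\beta_0)|\le C|\bar\eta_i-\bar\eta_{i'}|.$$
This follows from (A3) if $|\bar\eta_i-\bar\eta_{i'}|\le1$, and from the upper bound on the $w_i$ otherwise. By (5) and (A0), $H_m$ therefore also satisfies (17).

Since $\Psi_{jk}$ sums to zero, we may subtract from $H_m$ its mean on $I_{jk}$. Thus
$$\begin{aligned}\sum_k|\langle\Psi_{jk},H_m\rangle|&\le\frac{C2^{j/2}}{\sqrt n\,L_j}\sum_k\sum_{i,i'\in I_{jk}}|H_{im}-H_{i'm}|\\&\le\frac{C2^{j/2}}{\sqrt n}\max_{l\le L_j}\|\Delta_lH_m\|_1\le C\sqrt n\,2^{-j(\alpha-1/2)}.\end{aligned}$$
Summing over $j$ completes the proof. ∎

## D Continuous wavelet coefficients

Suppose that $s>\max(1/2,1/\pi)$ and that the regularity of $\psi$ exceeds $s$. Let $f_0$ be a continuous function whose coefficients $\theta_{jk}=\int f_0\psi_{jk}$ satisfy $\|\theta_{j\cdot}\|_\pi\le C2^{-j(s+1/2-1/\pi)}$. The vector $f^*_i=\sqrt n\int f_0\varphi_{Ji}$ has empirical coefficients $\sqrt n\,\theta_{jk}$, so it satisfies (4).

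With $\alpha$ as above, we bound the contribution of level $j$ to $\sum_i|f_0(t_i)-f_i^*|$.

- For $j<J$ it is at most $Cn2^{-js}(2^j/n)^\alpha$, by the Hölder continuity of $\psi$.
- For $j\ge J$, only $O(n)$ wavelets of level $j$ meet the grid. Hölder's inequality bounds the contribution by $Cn^{1-1/\pi}2^{-j(s-1/\pi)}$.

Hence $\|f_0-f^*\|_1\le Cn^{1-\alpha}$. This adds at most $C\lambda n^{1-\alpha}=o(R^2)$ to the tail term in Lemma 1, and at most $Cn^{1-\alpha}\le Cn(l/n)^\alpha$ to (17). These are the only uses of (4), so Theorem 2 holds for such $f_0$ as well.
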